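# Worst-Case Optimal Bicliques Are Stripes in Dense Spatial Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional randomization test under interference restricts attention to a biclique of units and assignments on which the null hypothesis is sharp. In a spatial experiment the units of the biclique can be drawn on a map, and we ask what the best such picture is. We test the hypothesis that interference ends at distance $r$, against spillovers from distance at least $(1+\epsilon)r$, under a Bernoulli design in $\mathbb R^d$, $d\ge2$. Efficiency is the worst-case fraction of information that survives conditioning, in a Gaussian working model. For every arrangement of the units, focal units in randomly placed parallel stripes have efficiency at least $(c_d-o(1))\epsilon^{(d+1)/2}$ as $\epsilon\to0$. The constant is explicit, with $c_2=2\sqrt2/(3\pi)$. Let $t$ be the expected number of treated units within distance $r$ of a unit. On large, fine grids with $t\epsilon^{(d+1)/2}\to\infty$, no conditioning mechanism improves on this constant, even if it uses the observed assignment and knows the alternative. Moreover, every mechanism that attains the constant has focal sets that are locally striped. On such grids and for all $t$, the optimal efficiency has order $\min\{1,\epsilon^{(d+1)/2}+1/t\}$. The main tool is a sharp packing theorem for nearly shortest segments between two separated sets.

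## 1. Introduction

When one unit's treatment can affect another unit's outcome, an analyst must decide how far the effect travels. In a policing experiment, for example, a street may be declared a pure control if no treated street lies within 500 meters. The hypothesis that interference ends at a given distance is not sharp, so the classical Fisher randomization test does not apply to it.

Conditional randomization tests solve this problem by using only some of the units, called focal units, and some of the assignments (Aronow, 2012; Athey et al., 2018; Basse et al., 2019). Puelz et al. (2022) showed that the admissible choices are the bicliques of a graph between units and assignments, and proposed searching that graph for large ones. They also plotted the focal units of their biclique on a map of Medellín. For the contrast they tested, the pattern was far from uniform, and they argued that random or evenly spread focal units would have been a poor substitute.

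That map suggests a question which, to our knowledge, has not been posed: *what does an optimal biclique look like in space?* In this paper, we answer it for hypotheses on the range of interference. The search is over all conditioning mechanisms on a graph of exponential size, yet in dense experiments it has an explicit solution.

We obtain three main results, all for Bernoulli designs and a worst-case notion of local power.

1. Focal units in parallel stripes, with random direction and offset, retain a fraction of the information that is bounded below regardless of where the units are.
2. On large, fine grids with dense treatment, stripes are asymptotically optimal with the exact constant. Every asymptotically optimal mechanism looks like stripes around most locations.
3. On the same grids, we find the order of the optimal efficiency at every treatment intensity. This locates the point at which it begins to pay to choose focal units after seeing the assignment.

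Optimality always refers to the class of biclique tests, and we make no claim about other valid tests.

Section 2 gives the setup. Section 3 presents the stripe test and compares it with earlier proposals. Section 4 contains the optimality results and the geometric theorem behind them. Section 5 treats sparse treatment. The proofs are in the Appendix.

## 2. Overview and problem setup

### 2.1. Setup and notation

Units $i=1,\dots,N$ have locations $x_i\in\mathbb R^d$, where $d\ge2$. The assignment $Z\in\{0,1\}^N$ has independent coordinates with $P(Z_j=1)=p_j$, and $Y_i(z)$ is the potential outcome of unit $i$. For a radius $r>0$, define

$$B(i)=\{j:|x_j-x_i|\le r\},\qquad B(U)=\bigcup_{i\in U}B(i),\qquad t=\max_i\sum_{j\in B(i)}p_j .$$

The null hypothesis is

$$H_0^r:\quad Y_i(z)=Y_i(z')\ \text{ for all } i \text{ and all } z,z' \text{ with } z_{B(i)}=z'_{B(i)}. \tag{1}$$

This is the "extent of interference" hypothesis of Puelz et al. (2022, Example 3), with Euclidean distance.

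We write $\omega_k$ for the volume of the unit ball in $\mathbb R^k$, and set

$$\beta=\frac{d+1}2,\qquad v_d=\int_{\mathbb R^{d-1}}\Big(1-\frac{|\phi|^2}2\Big)_+d\phi=\frac{2^{\beta}\omega_{d-1}}{d+1},\qquad c_d=\frac{v_d}{d\,\omega_d}.$$

Thus $c_2=2\sqrt2/(3\pi)\approx0.30$ and $c_3=1/4$. Constants in $O(\cdot)$ depend only on $d$ unless stated otherwise.

### 2.2. Conditional randomization tests: A review

**Definition 1 (Biclique test).** A *biclique* for (1) is a pair $C=(U,\mathcal Z)$ of units and assignments such that all $z\in\mathcal Z$ agree on $B(U)$. A *conditioning mechanism* $\mathcal M$ is a distribution $P(C\mid z)$ on the bicliques with $z\in\mathcal Z$. A *biclique test* of level $\alpha$ rejects with a probability $\varphi(Z,Y_U;C)$ that satisfies

$$\sum_zP(z\mid C)\,\varphi(z,y;C)\le\alpha\quad\text{for all } y \text{ and } C .$$

These are the bicliques of the multi-null exposure graphs of Puelz et al. (2022). A biclique decomposition is a mechanism in which $C$ is a function of $z$.

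Under $H_0^r$, the focal outcomes $Y_U(z)$ are constant on $\mathcal Z$. Every biclique test is therefore valid in finite samples, whatever the potential outcomes (Basse et al., 2019). We call a mechanism *assignment-independent* if $U$ is independent of $Z$, as in Aronow (2012) and Athey et al. (2018).

### 2.3. The efficiency of conditioning

To compare power, we use the working model

$$Y_i(z)=y_i^0(z_{B(i)})+\tau g_i(z)+\xi_i,\qquad \xi_i\overset{\text{iid}}\sim N(0,1),\quad\tau\ge0, \tag{2}$$

where $\xi$ is independent of $(Z,C)$. The functions $y_i^0$ are arbitrary, and all competing tests may use them. Validity does not depend on (2).

Fix $\epsilon\in(0,1]$. Let $\mathcal H_\epsilon$ be the set of $g=(g_1,\dots,g_N)$ in which each $g_i$ is any function of the treatments at distance at least $(1+\epsilon)r$ from $x_i$.

**Definition 2 (Efficiency).** Let

$$V(g)=\sum_i\operatorname{Var}g_i(Z),\qquad I(\mathcal M,g)=\mathbb E\sum_{i\in U}\operatorname{Var}\{g_i(Z)\mid C\}.$$

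The efficiency of $\mathcal M$ is

$$e(\mathcal M)=\inf\{I(\mathcal M,g)/V(g):g\in\mathcal H_\epsilon,\ V(g)>0\}.$$

We write $e^*$ for its supremum over all mechanisms, and $e^{\rm ind}$ for its supremum over assignment-independent ones.

Here $V$ is the total information about $\tau$, and $I\le V$ is the part left after conditioning. The next proposition, a standard calculation, connects $I$ to power. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Proposition 1.** *Consider $K$ independent copies of the experiment, or "districts", following (2) with $\tau/\sqrt K$ in place of $\tau$. Apply $\mathcal M$ independently in each district, and suppose $I(\mathcal M,g)>0$. The one-sided conditional randomization test with statistic*

$$\sum_{k=1}^K\sum_{i\in U_k}(Y_{ik}-y^0_{ik})\big\{g_i(Z_k)-\mathbb E[g_i(Z_k)\mid C_k]\big\}$$

*has power tending to $\Phi\big(\tau\sqrt{I(\mathcal M,g)}-z_\alpha\big)$ as $K\to\infty$.*

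The statistic is tailored to $g$. Some such restriction is needed, since no test of an exposure model has power against all alternatives at once (Gao et al., 2026). The conditioning, by contrast, will not depend on $g$.

## 3. Stripe-based randomization tests

### 3.1. Main method and efficiency guarantee

**Procedure 1 (Stripes).** Let $w=r\sqrt\epsilon$.

1. Draw a direction $\Theta$ uniformly from $S^{d-1}$, and an independent offset $O$ uniformly from $[0,2(r+w))$.
2. Let $U$ be the set of units with $\langle x_i,\Theta\rangle+O\in[0,w)$ modulo $2(r+w)$.
3. Hold the treatments in $B(U)$ at their observed values, and redraw all others from the design.
4. Compare the observed value of a statistic of the focal outcomes with its redrawn values.

On the map, thin focal stripes alternate with thin re-randomized stripes, separated by gaps of width $r$. Given $(\Theta,O)$, the procedure is a biclique decomposition, so the test is valid. No graph has to be built or searched.

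**Theorem 1.** *For all locations in $\mathbb R^d$, all probabilities $p_j$ and all $\epsilon\in(0,1]$, Procedure 1 has efficiency at least $\gamma_d(\epsilon)$. The function $\gamma_d$ depends only on $d$, satisfies $\inf_\epsilon\gamma_d(\epsilon)/\epsilon^\beta>0$, and*

$$\gamma_d(\epsilon)\sim c_d\,\epsilon^{\beta}\quad\text{as }\epsilon\to0 .$$

To see the exponent, take two units at distance $(1+\epsilon)r$. They straddle a gap when $\Theta$ is within an angle of order $\sqrt\epsilon$ of their direction and the offset falls in a window of relative length $\epsilon$. This has probability of order $\epsilon^{(d-1)/2}\cdot\epsilon$.

Randomly oriented and shifted slabs are familiar from approximation algorithms and hashing (Hochbaum and Maass, 1985; Datar et al., 2004). Our contribution is their optimality among all bicliques.

### 3.2. Comparison to related work

Athey et al. (2018) select focal units at random, from a net, or by greedily increasing the number of focal–auxiliary edges. Hoshino and Yanagi (2023) use independent sets and bicliques, and Huang et al. (2025) use disjoint modules. Puelz et al. (2022) relate power to biclique size in a simplified model, and Yanagi and Sei (2022) refine their criterion using the exposure pattern. We know of no result that identifies an optimal conditioning for (1), or that bounds the power of all conditionings for it.

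The pairwise tests of Zhong (2024) and the moment tests of Park (2026) are not biclique tests. Leung (2022) and Faridani and Leung (2026) optimize the spatial design, which we take as given.

Our comparisons and upper bounds use a *grid experiment*. In it, $r=1$, the units are the points of $h\mathbb Z^d\cap[0,L]^d$ with $h\le\epsilon^2$ and $L\ge4$, and all $p_j$ equal some $p\in(0,1/2]$. Let $n=\max_i|B(i)|$, so that $t=np$.

**Proposition 2.** *In a grid experiment:*

*(a) If each unit is made focal independently with a common probability, independently of $Z$, then $e\le1/n$. If $U$ is independent of $Z$ and its points are at least $r$ apart, then $e=O(1/n)$.*

*(b) Let $p=1/2$. Run Procedure 2 of Puelz et al. (2022) on all of $\{0,1\}^N$, taking a biclique with the maximum number of edges at each step. Then $e\le(n+3\log_2N+1)/N$.*

For fixed $\epsilon$, the rules in (a) have vanishing efficiency as the grid is refined, and the rule in (b) as the region grows. Stripes are affected by neither limit. Part (b) concerns the exactly solved algorithm, not its implementation with size constraints on sampled assignments.

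## 4. Optimal power for biclique-based randomization tests

### 4.1. Theoretical results for statistical power

**Theorem 2.** *Consider a sequence of grid experiments with $\epsilon\to0$ and $L\to\infty$.*

*(a) For any treatment probabilities $p$, we have $e^{\rm ind}\sim c_d\epsilon^\beta$.*

*Suppose in addition that $t\epsilon^\beta\to\infty$.*

*(b) There is $g^*\in\mathcal H_\epsilon$ such that*

$$\sup_{\mathcal M}I(\mathcal M,g^*)\le(c_d+o(1))\,\epsilon^\beta\,V(g^*).$$

*Hence $e^*\sim c_d\epsilon^\beta$, and Procedure 1 is asymptotically optimal. Further, for any number $K\ge1$ of districts as in Proposition 1, every level-$\alpha$ biclique test has power against $g^*$ at most*

$$\Phi\Big(\tau\sqrt{(c_d+o(1))\,\epsilon^\beta\,V(g^*)}-z_\alpha\Big). \tag{3}$$

*The $o(1)$ term does not depend on $K$, $\tau$, $\alpha$ or the test.*

*(c) Take any mechanisms with $e(\mathcal M)\sim c_d\epsilon^\beta$, and let $X$ be an independent uniform point of $[0,L]^d$. Fix $W,\eta>0$. With probability tending to one, there is a family $\Pi$ of parallel hyperplanes, spaced $2r$ apart, with the following property. Within distance $W$ of $X$, every focal unit is within $\eta$ of $\Pi$, and every point of $\Pi$ is within $\eta$ of a focal unit.*

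The bound (3) covers every mechanism and every statistic, including those designed for $g^*$. By Proposition 1 and Theorem 1, stripes attain its leading constant as $K\to\infty$, and they do so against every alternative in $\mathcal H_\epsilon$.

The alternative $g^*$ is a threshold exposure. Each unit responds to whether unusually many units are treated in one small patch at distance about $(1+\epsilon)r$. The direction of the patch varies from unit to unit.

### 4.2. A packing theorem

Suppose that two sets $U,S\subset\mathbb R^d$ are at distance at least $1$. Describe a segment of length $\ell=1+\epsilon$ from $U$ to $S$ by its midpoint $m$ and direction $u$. For two such segments, the start of each is at distance at least $1$ from the end of the other. Expanding the two squares gives

$$\ell\,|\langle m-m',u+u'\rangle|+\frac{\ell^2}4|u-u'|^2\le|m-m'|^2+\ell^2-1 .$$

This motivates the following definition.

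**Definition 3 (Compatible set).** A set $\mathcal E\subset\mathbb R^d\times S^{d-1}$ is *$(\epsilon,\kappa)$-compatible* if any two of its elements satisfy

$$|\langle m-m',u+u'\rangle|+\tfrac14|u-u'|^2\le(1+\kappa)\big(|m-m'|^2+2\epsilon\big). \tag{4}$$

A *stripe pattern* is a set of the form $\{(m,(-1)^ju_0):\langle m,u_0\rangle=o+j,\ j\in\mathbb Z\}$, with $u_0\in S^{d-1}$ and $o\in\mathbb R$.

We measure $\mathcal E$ by the product of Lebesgue and surface measure. Translations act on the midpoints. Closed sets converge in the Fell topology, that is, locally in Hausdorff distance.

**Theorem 3.** *Let $\mathcal E_k$ be closed, $(\epsilon_k,\kappa_k)$-compatible sets whose midpoints lie in cubes $D_k$ of side $L_k$. Suppose that $\epsilon_k>0$, $\epsilon_k,\kappa_k\to0$ and $L_k\to\infty$. Then*

$$\limsup_k\frac{|\mathcal E_k|}{\epsilon_k^\beta L_k^d}\le v_d .$$

*If the ratio tends to $v_d$ and $X_k$ is uniform on $D_k$, then every subsequential limit in law of $\mathcal E_k-X_k$ is almost surely a stripe pattern.*

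In particular, a random pair of points at distance $1+\epsilon$ in a large cube goes from $U$ to $S$ with probability at most $(c_d+o(1))\epsilon^\beta$. Stripes thus asymptotically solve a continuum version of the edge-maximization problem of Athey et al. (2018).

The proof can be summarized as follows. In the limit, the midpoints lie on a hypersurface with a shape operator $H$. The Brunn–Minkowski inequality shows that a unit of area carries at most $v_d\epsilon^\beta\det(\mathrm{Id}-H^2/4)^{1/2}$ of the segments. The same unit of area occupies a volume $\int_{-1/2}^{1/2}\det(\mathrm{Id}+sH)\,ds$. This volume exceeds the determinant factor unless $H=0$, so any curvature is wasteful.

Several ingredients have precedents. The slicing is a variant of the parametrization of Minty (1962), which Carlier et al. (2023) used to bound nearly optimal transport plans. The volume calculation is a tube formula, as in Federer (1959). Averaging over translations to obtain a stationary limit follows Sandier and Serfaty (2012). The exponent $\beta$ is that of the volume of a spherical cap.

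## 5. Extension to sparse treatment

Basse et al. (2019) and Puelz et al. (2022) emphasize the value of choosing focal units after seeing the assignment. By Theorem 2, this freedom has no first-order value in our problem when $t\epsilon^\beta\to\infty$. When treated units are rare, it is valuable.

**Procedure 2 (Decoys).** Let $q=\min\{1,1/(4t)\}$.

1. Form a set $D$ by including each treated unit $j$ with probability $q(1-p_j)$ and each untreated unit $j$ with probability $qp_j$, independently.
2. Let $U=\{i:B(i)\cap D=\emptyset\}$.
3. Hold the treatments outside $D$ fixed, and redraw those in $D$ by fair coin flips.

Since $P(j\in D,Z_j=1)=P(j\in D,Z_j=0)$, Step 3 samples from the correct conditional distribution. The test is therefore valid.

**Theorem 4.** *For all locations and all $p_j$, Procedure 2 has efficiency at least $q/4$. Moreover, there are constants $A$ and $L_0$, depending only on $d$, such that every grid experiment with $L\ge L_0$ satisfies*

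$$A^{-1}\min\{1,\ \epsilon^\beta+1/t\}\ \le\ e^*\ \le\ A\min\{1,\ \epsilon^\beta+1/t\}.$$

The better of Procedures 1 and 2 is thus always within a constant factor of optimal on these grids. Along the sequences of Theorem 2, the gain $e^*/e^{\rm ind}$ from using the observed assignment tends to $1$ if $t\epsilon^\beta\to\infty$, and to infinity if $t\epsilon^\beta\to0$. In the plane, the threshold is of order $\epsilon^{-3/2}$ treated units per disk of radius $r$.

## 6. Concluding remarks

We have determined the best worst-case conditioning for tests of the range of interference on large, fine, densely treated grids. Up to asymptotically negligible changes in local shape, it is a pattern of stripes. The guarantee for stripes holds on any map.

Several questions remain. We have only the order of $e^*$ when $t\epsilon^\beta$ stays bounded, and our compactness argument gives no rate in Theorem 2. Optimality is in the worst case, so a particular alternative may favor another mechanism. Finally, the contrast hypothesis tested in Medellín has a different null exposure graph, and the shape of its optimal bicliques is open.

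## Appendix A. Proofs of the statistical results

### A.1. Proof of Proposition 1

For district $k$, let $G_k$ be the vector of centered values $g_i(Z_k)-\mathbb E[g_i(Z_k)\mid C_k]$, $i\in U_k$. These vectors are bounded and i.i.d., with $\mathbb E|G_k|^2=I$. Let $R_k=\xi_k+\tau K^{-1/2}g(Z_k)$, restricted to $U_k$. The statistic divided by $\sqrt K$ is

$$K^{-1/2}\sum_k\langle G_k,\xi_k\rangle+\tau K^{-1}\sum_k\langle G_k,g(Z_k)\rangle\ \Rightarrow\ N(\tau I,I).$$

Its randomization distribution is that of a sum of conditionally independent centered terms. Their total variance is $K^{-1}\sum_kR_k^\top\operatorname{Cov}(G_k\mid C_k)R_k$, which tends to $I$ in probability. Their third absolute moments sum to $O_P(K^{-1/2})$. By Lyapunov's theorem, the critical value tends to $z_\alpha\sqrt I$ in probability, and the claim follows. ∎

### A.2. Proof of Theorem 1

Take $r=1$ and put $s_0=1+w\in[1+\epsilon,2]$. If $\langle x_j,\Theta\rangle+O\in[s_0,s_0+w)$ modulo $2s_0$, then $j\notin B(U)$. Averaging over $O$ shows that, for $|x_i-x_j|=s$,

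$$P\{i\in U,\ j\notin B(U)\}\ \ge\ F(s):=\frac{\mathbb E\,\psi(s|\Theta_1|)}{2s_0},\qquad \psi(x)=\big(w-\operatorname{dist}(x,s_0+2s_0\mathbb Z)\big)_+ .$$

Define $\gamma_d(\epsilon)=\inf_{s\ge1+\epsilon}F(s)$.

Let $g_i=\sum_Tg_{i,T}$ be the Hoeffding decomposition of $g_i$ with respect to the independent treatments. For a fixed set $A$, we have $\mathbb E\operatorname{Var}(g_i\mid Z_A)=\sum_{T\not\subset A}\mathbb Eg_{i,T}^2$. Every nonempty $T$ that occurs contains a unit at distance at least $1+\epsilon$ from $x_i$. Since $U$ is independent of $Z$,

$$I=\sum_i\sum_{T\ne\emptyset}\mathbb Eg_{i,T}^2\;P\{i\in U,\ T\not\subset B(U)\}\ \ge\ \gamma_d(\epsilon)V(g).$$

It remains to estimate $\gamma_d$. For $s\le s_0$, the function $F(s)=\mathbb E(s|\Theta_1|-1)_+/(2s_0)$ is increasing. Expanding about the two poles of the sphere gives

$$F(1+\epsilon)\sim\frac1{d\,\omega_d}\int_{\mathbb R^{d-1}}\Big(\epsilon-\frac{|\phi|^2}2\Big)_+d\phi=c_d\epsilon^\beta .$$

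Also, $F(1+\epsilon)$ is positive and continuous in $\epsilon\in(0,1]$.

For $s>s_0$, each interval $[js_0,(j+1)s_0]$ contains a subinterval of length $w/2$ on which $\psi\ge w/2$. So the set $\{x\in[0,1]:\psi(sx)\ge w/2\}$ has length at least $\lfloor s/s_0\rfloor w/(2s)\ge w/8$. The density of $|\Theta_1|$ is at least a constant times $(1-x)^{(d-2)/2}$. Hence $F(s)$ is at least a constant times $w^{1+d/2}=\epsilon^{(d+2)/4}$. Since $(d+2)/4<\beta$, both claims about $\gamma_d$ follow. ∎

### A.3. Proof of Proposition 2

For each $i$, choose a unit $j(i)$ at distance at least $2$, and let $g_i=(z_{j(i)}-p)/\sqrt{p(1-p)}$. If $U$ is independent of $Z$, or if $p=1/2$, then $I\le\mathbb E|U|$ and $V=N$. Thus $e\le\mathbb E|U|/N$.

(a) For a separated set, $|U|=O(L^d)$, which gives $e=O(1/n)$.

For independent sampling at rate $\theta$, take $j$ with $|B(j)|=n$ and a unit $i$ at distance at least $2$ from $j$. Use only the function $g_i=z_j$. Then $e\le P\{i\in U,\,j\notin B(U)\}=\theta(1-\theta)^n\le1/n$.

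(b) At each step, the algorithm draws $z$ from the set $\mathbb Z_0$ of remaining assignments. It selects $U$ and $\mathcal Z\subset\mathbb Z_0$, with all of $\mathcal Z$ agreeing with $z$ on $B(U)$, so as to maximize $|U||\mathcal Z|$.

Suppose $|U|\ge k\ge1$. Pick $i\in U$, and charge the step to the cell $E=\{z':z'_{B(i)}=z_{B(i)}\}$. The pair $(\{i\},E\cap\mathbb Z_0)$ is also a candidate, and $U\subset B(U)$. Therefore

$$P(E\cap\mathbb Z_0)\le|U|\,P(\mathcal Z)\le|U|\,2^{-|U|}\le k2^{-k}.$$

This biclique and all later ones charged to $E$ have their assignments in the current $E\cap\mathbb Z_0$. There are at most $N2^n$ cells, so $P(|U|\ge k)\le N2^nk2^{-k}$.

Take $k=n+\lceil3\log_2N\rceil$. Then $P(|U|\ge k)\le1/N$, trivially so if $k>N$. Hence $\mathbb E|U|\le k$. ∎

### A.4. Proof of Theorem 2

Put $\ell=1+\epsilon$, and choose $\delta$ with $\epsilon^{4/3}\le\delta=o(\epsilon)$. For parts (b) and (c), we also require $t\delta^\beta\to\infty$. This is possible because $t\epsilon^\beta\to\infty$.

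**Step 1: patches.** Let $k=\lceil\delta/h\rceil$, so that $k\ge\delta^{-1/2}$. Tile $\mathbb R^d$ by cubes of side $kh\le2\delta$, each containing $k^d$ points of $h\mathbb Z^d$.

For every $M$, the sphere $S^{d-1}$ can be partitioned into $M$ sets of equal measure and diameter $O(M^{-1/(d-1)})$ (Leopardi, 2009). Take $M=k^d$, so that the diameters are $O(\sqrt\delta)$. Within each cube, assign a different one of these sets to each grid point.

Let $\Omega_i$ be the product of the cube of unit $i$ and its set of directions. The $\Omega_i$ are disjoint, and each has measure $d\,\omega_dh^d$. Choose a direction $u_i$ in the set assigned to $i$, and define the patch

$$Q_i=\{x_i+(\ell+s)u_i+\zeta:\ 0\le s\le\delta,\ \zeta\perp u_i,\ |\zeta|\le\sqrt\delta\}.$$

All points of $Q_i$ are at distance at least $\ell$ from $x_i$. Call $i$ *interior* if $Q_i\subset[0,L]^d$. All but $o(N)$ units are interior. Since $h=o(\delta)$, an interior patch contains $n_i\sim\omega_{d-1}\delta^\beta h^{-d}$ units.

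Given $U$, call $i$ *live* if $i$ is interior, $i\in U$, and $Q_i$ contains a unit outside $B(U)$. Let $y_i$ be the location of one such unit.

**Step 2: few units are live.** We claim that the largest possible number $N^*$ of live units, over all $U$, satisfies

$$N^*\le(c_d+o(1))\,\epsilon^\beta N. \tag{5}$$

Let $i$ and $i'$ be live, possibly equal. Take $(x,u)\in\Omega_i$ and $(x',u')\in\Omega_{i'}$, and write $y_{i'}=x'+\ell u'+f$. From $|x'-x_{i'}|=O(\delta)$ and $|u'-u_{i'}|=O(\sqrt\delta)$, we get $|f|=O(\sqrt\delta)$ and $\langle f,u'\rangle=O(\delta)$.

Since $|y_{i'}-x_i|>1$, we have $|y_{i'}-x|\ge1-O(\delta)$. Expanding the square gives

$$|x'+\ell u'-x|^2\ge1-O\big(\delta+\sqrt\delta\,|x-x'|\big).$$

Put $\chi=\sqrt{\delta/\epsilon}\to0$, $m=x+\ell u/2$ and $m'=x'+\ell u'/2$. The error term is $O(\chi)(\epsilon+|m-m'|^2+|u-u'|^2)$. The left side equals

$$|m-m'|^2-\ell\langle m-m',u+u'\rangle+\ell^2-\frac{\ell^2}4|u-u'|^2 .$$

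Combining this with the same inequality for $i$ and $i'$ exchanged gives (4), with $\kappa=O(\chi+\epsilon)$.

Let $\mathcal E(U)$ be the closure of the set of pairs $(m,u)$ that arise from live units. It is $(\epsilon,\kappa)$-compatible, and its midpoints lie in a cube of side $L+2$. The map $(x,u)\mapsto(m,u)$ preserves measure, so $|\mathcal E(U)|$ is at least $d\,\omega_dh^d$ times the number of live units. Theorem 3 and $N\sim(L/h)^d$ now give (5).

**Step 3: part (a).** For interior $i$, let $g_i$ be the standardized treatment of one unit in $Q_i$. Put $g_i=0$ otherwise, so that $V(g)\sim N$. If a focal unit $i$ is not live, then $g_i$ is constant on $\mathcal Z$. Hence, when $U$ is independent of $Z$,

$$I\le\sum_i\mathbb E\big[\mathbb 1\{i\text{ live}\}\,g_i(Z)^2\big]=\sum_iP(i\text{ live})\le N^* .$$

Together with Theorem 1, this proves (a).

**Step 4: part (b).** For interior $i$, let $g_i^*=1$ if more than $pn_i$ units of $Q_i$ are treated, and $g^*_i=-1$ if not. Put $g_i^*=0$ for the other units. Since $pn_i$ has order $t\delta^\beta\to\infty$, the central limit theorem gives $V(g^*)\sim N$.

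Only live units contribute to $I$, and each contributes at most $1$. So every mechanism satisfies

$$I(\mathcal M,g^*)\le\mathbb E[\text{number of live units}]\le N^*. \tag{6}$$

For (3), consider the model in which, given $C$, the functions $g_i^*$ of the live units are replaced by $0$. In this model $Y_U$ is independent of $Z$ given $C$. Its conditional rejection probabilities $\alpha(Z,C)$ therefore have mean at most $\alpha$.

There are at most $KN^*$ live units in $K$ districts. Given $(Z,C)$, the true law of $Y_U$ thus differs from the modified one by a Gaussian mean shift of length at most $\tau\sqrt{N^*}$. By the Neyman–Pearson lemma, the power is at most

$$\mathbb E\,\Phi\big(\Phi^{-1}(\alpha(Z,C))+\tau\sqrt{N^*}\big).$$

The function of $\alpha(Z,C)$ inside the expectation is increasing and concave. Jensen's inequality and (5) give (3).

**Step 5: part (c).** By (5) and (6), the number of live units divided by $c_d\epsilon^\beta N$ tends to $1$ in probability. It therefore suffices to treat deterministic sequences $U$ along which this ratio tends to $1$.

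By Theorem 3, any subsequence has a further one along which $(\mathcal E(U)-X,\,U-X)$ converges in law, with a stripe pattern as the first limit. Here we identify units with their locations. By Skorokhod's representation, we may assume that the convergence is almost sure.

For $(m,u)\in\mathcal E(U)$, the point $m-u/2$ is within $o(1)$ of a focal unit. The point $m+u/2$ is within $o(1)$ of a unit outside $B(U)$. In a stripe pattern, the points of the first kind form a family $\Pi$ of parallel hyperplanes spaced $2$ apart. Those of the second kind form the family $\Pi'$ midway between them.

The limit of $U-X$ thus contains $\Pi$, and is at distance at least $1$ from $\Pi'$. So it equals $\Pi$, which proves (c). ∎

### A.5. Proof of Theorem 4

Let $Z'$ be $Z$ with the coordinates in $D$ flipped. The pair $(Z,Z')$ is exchangeable, and $Z'$ is distributed as $Z$ with each coordinate independently redrawn with probability $q$. The biclique is a function of the unordered pair $\{Z,Z'\}$. By the law of total variance,

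$$I\ge\tfrac14\sum_i\mathbb E\big[\mathbb 1\{i\in U\}\,(g_i(Z)-g_i(Z'))^2\big].$$

The two factors depend on disjoint sets of coordinates, so they are independent. A union bound gives $P(i\in U)\ge1-2qt\ge1/2$. Also,

$$\mathbb E(g_i(Z)-g_i(Z'))^2=2\sum_T\big(1-(1-q)^{|T|}\big)\mathbb Eg_{i,T}^2\ge2q\operatorname{Var}g_i .$$

Hence $e\ge q/4$. With Theorem 1, this gives the lower bound on $e^*$.

For the upper bound, Theorem 2(b) implies that there is $L_0\ge4$ such that $e^*\le2c_d\epsilon^\beta$ whenever $\epsilon\le1/L_0$, $L\ge L_0$ and $t\epsilon^\beta\ge L_0$. Otherwise the counterexamples would form a sequence contradicting that theorem.

Put $\epsilon'=\max\{\epsilon,(L_0/t)^{1/\beta}\}$. If $\epsilon'\le1/L_0$, then $\mathcal H_{\epsilon'}\subset\mathcal H_\epsilon$ gives $e^*\le2c_d(\epsilon^\beta+L_0/t)$. If not, then $\epsilon^\beta+L_0/t\ge L_0^{-\beta}$, and the bound $e^*\le1$ suffices. ∎

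## Appendix B. Proof of Theorem 3

### B.1. A local bound

Given a point $(m_0,u_0)$, choose orthonormal coordinates with $m_0=0$ and $u_0=(0,\dots,0,1)$. Near this point, write

$$m=(a,b),\qquad u=\lambda\cdot(-\phi,1),\qquad \lambda=(1+|\phi|^2)^{-1/2},$$

with $a,\phi\in\mathbb R^{d-1}$. For two elements, $\Delta$ denotes a difference and $\bar\phi=(\phi+\phi')/2$.

**Lemma 1.** *Let $T$ be a symmetric $(d-1)\times(d-1)$ matrix with operator norm $\|T\|<1/2$. Let $\mathcal E$ be compact and $(\epsilon,\kappa)$-compatible, with $|m-m_0|\le\rho$ and $|u-u_0|\le3\rho$ throughout. For small $\rho$ and $\kappa$, any two elements satisfy*

$$2|\Delta b-\bar\phi\cdot\Delta a|+\tfrac14|\Delta\phi|^2\le(1+\eta)\big(|\Delta a|^2+2\epsilon\big),\qquad\eta=O(\rho+\kappa). \tag{7}$$

*Moreover,*

$$|\mathcal E|\le(1+o(1))\,v_d\,\epsilon^\beta\,\det(\mathrm{Id}-4T^2)^{-1/2}\,\big|\{a-T\phi:(m,u)\in\mathcal E\}\big| ,$$

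*where the $o(1)$ term depends only on $\rho,\kappa,T,d$ and vanishes as $\rho,\kappa\to0$.*

*Proof.* Put $\theta=\Delta b-\bar\phi\cdot\Delta a$, so that $\theta=O(\rho)$. Direct calculation gives

$$\langle\Delta m,u+u'\rangle=(\lambda+\lambda')\theta-\tfrac12(\lambda-\lambda')\,\Delta\phi\cdot\Delta a=(2+O(\rho))\,\theta+O(\rho)|\Delta\phi|^2,$$

$$|\Delta m|^2\le(1+O(\rho))|\Delta a|^2+O(\rho)|\theta|,\qquad|\Delta u|^2=(1+O(\rho))|\Delta\phi|^2 .$$

Substituting these into (4) gives (7).

Surface measure on the sphere is at most $d\phi$. Change variables to

$$\tilde a=a-T\phi,\qquad\tilde b=b-\tfrac12\phi^\top T\phi,$$

keeping $\phi$. This preserves volume. If two elements have the same $\tilde a$, then $\Delta a=T\Delta\phi$, and the symmetry of $T$ gives $\theta=\Delta\tilde b$. Then (7) becomes

$$2|\Delta\tilde b|+\tfrac14\Delta\phi^\top G\,\Delta\phi\le2(1+\eta)\epsilon,\qquad G=\mathrm{Id}-4(1+\eta)T^2 .$$

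The matrix $G$ is positive definite for small $\eta$. So each fiber $F\subset\mathbb R^d$ over a value of $\tilde a$ has its difference set $F-F$ in the convex body $\mathcal K$ defined by this inequality. By the Brunn–Minkowski inequality,

$$|F|\le2^{-d}|F-F|\le|\tfrac12\mathcal K|=\int\big((1+\eta)\epsilon-\tfrac12\phi^\top G\phi\big)_+d\phi=v_d\big((1+\eta)\epsilon\big)^\beta(\det G)^{-1/2}.$$

Integrating over $\tilde a$ completes the proof. ∎

### B.2. The limiting surface

For Borel sets $A\subset\mathbb R^d$, define $\nu_k(A)=\epsilon_k^{-\beta}|\mathcal E_k\cap(A\times S^{d-1})|$. The *needle* of $(m,u)$ is the segment $\{m+su:|s|<1/2\}$.

**Lemma 2.** *Let $\mathcal E_k$ be closed and $(\epsilon_k,\kappa_k)$-compatible, with $\epsilon_k,\kappa_k\to0$. Suppose that $\mathcal E_k\to\mathcal E$ and that $\nu_k\to\nu$ vaguely. Let $\mu(A)$ be the volume of the union of the needles of $\mathcal E$ with midpoints in $A$. Then $\mu$ is a measure, and $\nu\le v_d\mu$. If $\nu=v_d\mu$ and the needles cover almost all of $\mathbb R^d$, then $\mathcal E$ is a stripe pattern.*

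*Proof.* Let $M$ be the closed set of midpoints of $\mathcal E$. It supports $\nu$. Let $\sigma$ be $(d-1)$-dimensional Hausdorff measure on $M$.

**Step 1: regularity.** The limit $\mathcal E$ is $(0,0)$-compatible. By (4), $u$ is therefore a $2$-Lipschitz function of $m\in M$. Near a point of $M$, (7) shows that $b$ and $\phi$ are functions of $a$, with

$$|\Delta\phi|=O(|\Delta a|),\qquad|\Delta b-\phi'\cdot\Delta a|=O(|\Delta a|^2).$$

Whitney's extension theorem says that such data on a compact set are the values and the gradient of a $C^{1,1}$ function (Stein, 1970, Chapter VI). Locally, then, $M$ lies in a $C^{1,1}$ hypersurface $\Sigma$ whose unit normal on $M$ is $u$.

By the theorems of Lebesgue and Rademacher, $\sigma$-almost every point of $M$ is a density point of $M$ in $\Sigma$ at which this normal has a derivative $H$. The derivative is a symmetric operator on $u^\perp$. Since $u$ is $2$-Lipschitz on $M$, we have $\|H\|\le2$. Call these points *regular*.

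**Step 2: the volume of the needles.** Suppose $m+su=m'+s'u'$ with $|s|,|s'|\le s_0<1/2$. Put $s_-=(s'-s)/2$ and $s_+=(s'+s)/2$. Then

$$m-m'=s_-(u+u')-s_+(u-u'),$$

and the two terms are orthogonal. By (4),

$$\Xi:=|s_-|\,|u+u'|^2+\tfrac14|u-u'|^2\le s_-^2|u+u'|^2+s_+^2|u-u'|^2\le2s_0\,\Xi .$$

Hence $\Xi=0$, so that $u=u'$, $s=s'$ and $m=m'$. The needles are therefore disjoint, and $\mu$ is a measure. The area formula gives

$$\frac{d\mu}{d\sigma}=\int_{-1/2}^{1/2}\det(\mathrm{Id}+sH)\,ds\ \ge\int_{-1/2}^{1/2}\det(\mathrm{Id}-s^2H^2)^{1/2}ds\ \ge\ \det(\mathrm{Id}-H^2/4)^{1/2}. \tag{8}$$

The first inequality pairs $s$ with $-s$ and uses the inequality of arithmetic and geometric means. The second is strict unless $H=0$.

**Step 3: the density of $\nu$.** Fix $m_0\in M$, let $u_0=u(m_0)$, and let $\rho$ be small. For large $k$, the elements of $\mathcal E_k$ with $|m-m_0|\le\rho$ satisfy $|u-u_0|\le3\rho$. Their values of $a-T\phi$ eventually lie in any given neighborhood of the compact set

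$$P_\rho=\{a-T\phi:\ (m,u)\in\mathcal E,\ |m-m_0|\le\rho\}.$$

Apply Lemma 1 and let $k\to\infty$. For the open ball $B_\rho$ about $m_0$, we obtain

$$\nu(B_\rho)\le(1+o(1))\,v_d\det(\mathrm{Id}-4T^2)^{-1/2}\,|P_\rho|\qquad\text{as }\rho\to0. \tag{9}$$

With $T=0$, this gives $\nu(B_\rho)=O(\rho^{d-1})$ at every point of $M$. Hence $\nu$ is absolutely continuous with respect to $\sigma$ (Mattila, 1995, Theorem 6.9).

Now let $m_0$ be regular, so that $\phi=-Ha+o(|a|)$ on $M$. Take $T=-\vartheta H/4$ with $0<\vartheta<1$. Then $P_\rho$ lies within $o(\rho)$ of the image of a $(d-1)$-dimensional ball of radius $\rho$ under $\mathrm{Id}-\vartheta H^2/4$. Also, $\sigma(B_\rho)\sim\omega_{d-1}\rho^{d-1}$. By (9) and differentiation of measures,

$$\frac{d\nu}{d\sigma}\le v_d\,\frac{\det(\mathrm{Id}-\vartheta H^2/4)}{\det(\mathrm{Id}-\vartheta^2H^2/4)^{1/2}}\qquad\sigma\text{-almost everywhere.}$$

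As $\vartheta\uparrow1$, the right side tends to $v_d\det(\mathrm{Id}-H^2/4)^{1/2}$, including when $H$ has an eigenvalue $\pm2$. Comparing with (8) proves that $\nu\le v_d\mu$. Equality forces $H=0$ almost everywhere.

**Step 4: the case of equality.** The union of the closed needles is a closed set of full measure, so it is all of $\mathbb R^d$. Fix $m_0\in M$ with direction $u_0$, and take $x\in\Sigma$ close to $m_0$. Write $x=m+su$ with $(m,u)\in\mathcal E$ and $|s|\le1/2$. Applying (4) to $(m,u)$ and $(m_0,u_0)$ gives

$$2|s|\le\tfrac{|s|}2|u+u_0|^2+\tfrac14|u-u_0|^2\le s^2+O(|x-m_0|).$$

So $s$ is small and $m$ is close to $m_0$. Both $x$ and $m$ lie on $\Sigma$, and $x-m$ is normal to $\Sigma$ at $m$. Since $\Sigma$ is $C^{1,1}$, this gives $|s|=O(s^2)$, and hence $s=0$. Thus $M$ coincides with $\Sigma$ near $m_0$.

On $\Sigma$, the Lipschitz normal has zero derivative almost everywhere, so it is locally constant. Since $M$ is closed, it is a union of hyperplanes.

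The open slabs of width $1$ about these hyperplanes are disjoint and cover almost all of space. The hyperplanes are therefore parallel and spaced $1$ apart. Finally, (4) with $m'=m+u$ rules out $u'=u$, so the orientations alternate. ∎

### B.3. Completion of the proof

Cover the product of a unit ball with $S^{d-1}$ by boundedly many neighborhoods of the kind in Lemma 1, and take $T=0$. This shows that, for large $k$, the measures $\nu_k$ give uniformly bounded mass to all unit balls. The translates of $(\mathcal E_k,\nu_k)$ by $-X_k$ therefore take values in a compact metrizable space.

Pass to a subsequence along which these translates converge in law to some $(\mathcal E,\nu)$, and $|\mathcal E_k|/(\epsilon_k^\beta L_k^d)$ converges to some $\iota$. Since $L_k\to\infty$, the limit law is invariant under translations. The uniform bound shows that boundary effects vanish, so $\mathbb E\nu(A)=\iota|A|$. By Skorokhod's representation, Lemma 2 applies to almost every realization.

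Let $\pi_0$ be the probability that the origin lies on a needle. For a cube $A$ of side $W$, the quantity $\mu(A)$ lies between the volumes covered by needles in the concentric cubes of sides $W-1$ and $W+1$. The measure $\mathbb E\mu$ is invariant under translations, so letting $W\to\infty$ gives $\mathbb E\mu(A)=\pi_0|A|$. Lemma 2 yields

$$\iota\le v_d\pi_0\le v_d .$$

If $\iota=v_d$, then $\pi_0=1$, and $\nu=v_d\mu$ almost surely. By Lemma 2, $\mathcal E$ is then almost surely a stripe pattern. ∎
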